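\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Ub}{\overline{U}}

\title{The Sample Complexity of Markov Random Fields\\ with Arbitrarily Many Censored Vertices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many samples are needed to learn a censored Markov random field (CMRF) that has $m$ visible vertices and no limit on the number of censored ones. For Ising models of degree at most $d$ with weights and biases at most $b$, let $\kappa=\ln(d-1)/\ln\coth b$, so that $\kappa<1$ is the tree uniqueness regime. We prove that throughout this regime the answer in total variation is $m^{4/(4-\kappa)+o(1)}$. The exponent varies continuously with the temperature and stays below $4/3$. For $\kappa>1$ exponentially many samples are needed. We also find the optimal exponents for earthmover distance and KL divergence.
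\end{abstract}

\section{Introduction}

The statistical cost of learning a fully observed graphical model is essentially its number of parameters. Devroye, Mehrabian and Reddad~\cite{DMR} showed that for Ising models of bounded degree on $m$ vertices, total variation error $\epsilon$ takes $m/\epsilon^2$ samples, up to a logarithmic factor if the graph is unknown. See~\cite{DKY} for recent efficient estimators.

When some vertices are censored, the parameters are no longer identifiable and there may be far more of them than observed variables. One response is to assume enough about the censored part that some structure can be recovered~\cite{BMS,BKM,BB,GKK}. Moitra, Mossel and Sandon~\cite{MMS} proposed instead to ask only for a sampler for the visible distribution. They showed that at high temperature this can be done in polynomial time, with earthmover error $\epsilon n$, wherever the censored vertices are. They also showed that $\mathrm{poly}(n)$ samples suffice in total variation at any temperature; bounds of this kind appear in~\cite{BCD} as well. In these statements $n$ is the \emph{total} number of vertices, which the learner does not observe.

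For trees the censored vertices are known to be harmless: $O(m\log(m/\epsilon)/\epsilon^2)$ samples suffice when the $m$ leaves are visible~\cite{CDDK}, because such a tree can be reduced to one with $O(m)$ vertices. A general graph has no such reduction. We therefore ask how much statistical complexity an unlimited supply of censored vertices can create when the degree and the temperature are fixed.

\subsection{Our Contributions}

We answer this question at every temperature other than the critical one. In the high temperature phase the sample complexity is a superlinear power of $m$, and we compute the power exactly.

What earlier methods give is the following. Correlation decay allows one to discard the vertices beyond a logarithmic distance from the visible set, and one can then count parameters as in~\cite{DMR,BCD}. In the notation of the abstract this yields $m^{1/(1-\kappa)+o(1)}$ samples, and the exponent diverges at the uniqueness threshold. The only lower bound we know of is the linear one from the fully observed case. Neither is correct. The true exponent is $4/(4-\kappa)$, which rises only to $4/3$ at the threshold. The sample complexity then jumps to exponential. This transition is information theoretic, unlike the computational transitions for sampling~\cite{Sly,SlySun} and for learning to sample from fully observed models~\cite{RV}.

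\subsection{Terminology}

Fix $d\ge3$ and $b>0$. An \emph{Ising model} on a finite graph $G=(V,E)$ gives $x\in\{-1,1\}^V$ probability proportional to
\[
\exp\Big(\sum_{uw\in E}M_{uw}x_ux_w+\sum_{w\in V}\theta_wx_w\Big).
\]
Edges of weight zero are allowed. We use $G$ for both the graph and the model.

\begin{definition}
$\cC_m$ is the set of distributions of $X_S$, where $S=\{1,\dots,m\}$ and $X$ is drawn from an Ising model on any finite vertex set $V\supseteq S$ with maximum degree at most $d$ and all $|M_{uw}|,|\theta_w|\le b$. The vertices of $S$ are \emph{visible} and the others are \emph{censored}.
\end{definition}

Throughout we write
\[
\Delta=d-1,\qquad t=\tanh b,\qquad \kappa=\frac{\ln\Delta}{\ln(1/t)} .
\]
Thus $\kappa<1$ is the tree uniqueness condition $\Delta t<1$, which we call \emph{high temperature}. It contains the regime $bd<1/2$ of~\cite{MMS}. The \emph{earthmover distance} $W(P,Q)$ is the least expected Hamming distance over couplings of $P$ and $Q$.

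\begin{definition}
For $\mathrm{dist}\in\{\KL,\TV,W\}$ let
\[
\Err_{\mathrm{dist}}(m,N)=\inf_{\widehat P}\ \sup_{P\in\cC_m}\E\,\mathrm{dist}(P,\widehat P),
\]
where $\widehat P$ is a distribution computed from $N$ independent samples of $P$. In the case of $\KL$ the loss is $\KL(P\|\widehat P)$.
\end{definition}

This is the distortion of~\cite{MMS}, with $\widehat P$ the law of the sampler's output given the data, and with no restriction on running time. The letters $c,C$ denote positive constants that may change from line to line. They depend on $b$, $d$ and the slack $\delta$ below, but never on $m$, $N$ or the model.

\subsection{Main Results}

\begin{theorem}\label{thm:main}
Suppose $\kappa<1$. Let $\delta>0$, $m,N\ge2$ and $r_N=N^{-1+\kappa/4}$. Then
\[
\Err_{\KL}\le C\,m\,r_NN^\delta\ln m,\qquad
\Err_{\TV}\le C\sqrt{m\,r_NN^\delta\ln m},\qquad
\Err_{W}\le C\,m\sqrt{r_NN^\delta\ln m}.
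\]
If also $N\le c\,m^{4/\kappa}$, then
\[
\Err_{\KL}\ge \frac{c\,m\,r_N}{\ln^2N},\qquad
\Err_{\TV}\ge c\min\Big\{1,\frac{\sqrt{m\,r_N}}{\ln N}\Big\},\qquad
\Err_{W}\ge c\,m\sqrt{\frac{r_N}{\ln N}} .
\]
The lower bounds hold even for ferromagnetic models with no biases.
\end{theorem}

Solving for $N$ gives the following. The relevant values of $N$ are at most $m^4$, so they lie in the range of the lower bound.

\begin{corollary}
Suppose $\kappa<1$. There is $\epsilon_0>0$ such that for $1/m\le\epsilon\le\epsilon_0$, the number of samples needed to learn $\cC_m$ with expected total variation error $\epsilon$ is $(m/\epsilon^2)^{4/(4-\kappa)+o(1)}$ as $m\to\infty$.
\end{corollary}

In the same way, the best earthmover error per visible vertex is $N^{-1/2+\kappa/8+o(1)}$, up to a factor $\sqrt{\ln m}$. On the other side of the threshold no polynomial number of samples is enough.

\begin{theorem}\label{thm:low}
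Suppose $\kappa>1$. If $m$ is large and $N\le e^{cm}$, then $\Err_{\TV}\ge1/10$ and $\Err_W\ge cm$.
\end{theorem}

Here is the intuition for the exponent. A censored vertex at distance $\ell$ from a visible one can shift its mean by $t^\ell$. One might therefore expect the data to resolve the graph down to the depth where $Nt^{2\ell}\approx1$. However, an effect that travels along a single path can be imitated by a change closer to $S$, so it adds no new degree of freedom. A new effect needs \emph{two} paths to $S$. It has size $t^{2\ell}$, and it is detectable only when $Nt^{4\ell}\gtrsim1$. There are about $m\Delta^\ell=mN^{\kappa/4}$ vertices within this depth, and this is the effective number of parameters.

The main work is to prove the two path principle on graphs with arbitrary cycles, signs and biases. We cannot lose a fixed constant factor per edge, since that would change the exponent. Section~\ref{sec:messages} sets up the tools and Lemma~\ref{lem:two} proves the principle. Theorem~\ref{thm:low} is a short deduction from the gadgets of Sly and Sun~\cite{SlySun}.

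\section{Messages at High Temperatures}\label{sec:messages}

In this section and the next we assume $\kappa<1$. We use Weitz's self-avoiding walk recursion~\cite{Weitz}, regarding each quantity in it as a function of the visible configuration $x\in\{-1,1\}^S$.

\begin{definition}
A \emph{boundary condition} $\alpha$ consists of a set $A=A(\alpha)\supseteq S$ of \emph{deleted} vertices and a label $\alpha_{uw}$ for each $u\in A$ and each neighbor $w$ of $u$. A label is $-1$, $0$ or $1$, or, if $u\in S$, it may be the variable $x_u$. Consider the Ising model induced on $V\setminus A$, with the bias of each $w$ increased by $\sum_{u\in A}M_{uw}\alpha_{uw}$. The \emph{message} at $w\notin A$ is
\[
R_w^\alpha(x)=\tfrac12\ln\big(\PP[X_w=1]/\PP[X_w=-1]\big),
\]
computed in this model.
\end{definition}

Fix an order on $V$. For adjacent $w,u\notin A$, let $\alpha[w,u]$ be obtained from $\alpha$ by deleting $w$ and labeling each edge $wu'$ by $1$, $0$ or $-1$ according as $u'<u$, $u'=u$ or $u'>u$. Let
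\[
f_{uw}(z)=\frac12\ln\frac{\cosh(z+M_{uw})}{\cosh(z-M_{uw})}.
\]
On the real line $|f_{uw}|\le b$ and $|f_{uw}'|\le t$.

\begin{lemma}[Weitz]\label{lem:weitz}
For $w\notin A$,
\begin{equation}\label{eq:rec}
R_w^\alpha=\theta_w+\sum_{u\sim w,\ u\in A}M_{uw}\alpha_{uw}+\sum_{u\sim w,\ u\notin A}f_{uw}\big(R_u^{\alpha[w,u]}\big).
\end{equation}
\end{lemma}

The short proof is in Appendix~\ref{app:standard}. In each message on the right of \eqref{eq:rec}, the vertex $u$ has at most $\Delta$ undeleted neighbors.

We measure functions of $x$ in a norm that controls both their size and the cost of describing them.

\begin{definition}
Fix an integer $J$ and $\lambda>1$. A \emph{junta} is a real function of at most $J$ coordinates of $x$. An \emph{atom of length $j\ge0$} is a product of $j$ juntas with values $\pm1$. Let
\[
\|F\|=\inf\Big\{\sum_i|c_i|\lambda^{j_i}\ :\ F=\sum_ic_ig_i,\ \ g_i\text{ an atom of length }j_i\Big\}.
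\]
\end{definition}

This is a norm, it dominates the supremum norm, and $\|FF'\|\le\|F\|\|F'\|$. A junta with values in $[-1,1]$ is a convex combination of juntas with values $\pm1$. Hence every junta $g$ has $\|g\|\le\lambda\sup|g|$. The next lemma says that the recursion contracts in this norm almost as well as it does pointwise.

\begin{lemma}\label{lem:norm}
For every $t_1>t$ there are $J$, $\lambda$ and $C$, depending only on $b,d,t_1$, with the following property. Let $R$ be a convex combination of at most four messages, possibly from different models, and let $f$ be any of the functions $f_{uw}$. Then
\[
\|R\|\le C,\qquad\|f'(R)\|\le t_1,\qquad\|f''(R)\|\le C.
\]
\end{lemma}

\begin{proof}
The function $f$ is analytic and bounded by $b+2$ on the strip $|\mathrm{Im}\,z|\le1$, so its Taylor coefficients at real points are bounded by $b+2$. Let $g$ be a junta and $\|h\|\le1/2$. The coefficients of the expansion around $g$ are juntas, so for some $C_0=C_0(b)$,
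\begin{equation}\label{eq:taylor}
\begin{gathered}
\|f(g+h)-f(g)\|\le\lambda(t+C_0\|h\|)\|h\|,\\
\|f'(g+h)\|\le\lambda(t+C_0\|h\|),\qquad \|f''(g+h)\|\le\lambda C_0 .
\end{gathered}
\end{equation}
Choose $\eta\in(0,1/4)$ and $\lambda>1$ with $\Delta\lambda(t+C_0\eta)<1$ and $\lambda(t+2C_0\eta)\le t_1$.

For each message define truncations by setting $R^{(0)}=0$ and computing $R^{(j+1)}$ from \eqref{eq:rec} with the truncations $R^{(j)}$ on the right. Then $R^{(j)}$ depends on at most $d^j$ coordinates, $|R^{(j)}|\le(d+1)b$, and $|R^{(j+1)}-R^{(j)}|\le2(d+1)b(\Delta t)^j$. Choose $j$ so that
\[
2\lambda(d+1)b(\Delta t)^j+\Delta\lambda(t+C_0\eta)\eta\le\eta,
\]
and let $J=4d^{j+1}$. Omitting the boundary conditions, the remainders $h=R-R^{(j)}$ satisfy
\[
h_w=\big(R_w^{(j+1)}-R_w^{(j)}\big)+\sum_{u\sim w,\ u\notin A}\Big(f_{uw}\big(R_u^{(j)}+h_u\big)-f_{uw}\big(R_u^{(j)}\big)\Big).
\]
By \eqref{eq:taylor} and induction on the number of undeleted vertices, $\|h_w\|\le\eta$ whenever $w$ has at most $\Delta$ undeleted neighbors. One more step gives $\|h_w\|\le2\eta$ in general. So a convex combination of four messages is a bounded junta plus a function of norm at most $2\eta$, and \eqref{eq:taylor} finishes the proof.
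\end{proof}

For messages $R_1,\dots,R_4$ write $f(R_1)-f(R_2)=\varphi_{12}\,(R_1-R_2)$, where $\varphi_{12}=\int_0^1f'(yR_1+(1-y)R_2)\,dy$, and define $\varphi_{34}$ likewise. The lemma gives $\|\varphi_{12}\|\le t_1$ and $\|\varphi_{12}-\varphi_{34}\|\le C(\|R_1-R_3\|+\|R_2-R_4\|)$. Therefore
\begin{align}
\|f(R_1)-f(R_2)\|&\le t_1\|R_1-R_2\|,\label{eq:first}\\
\|f(R_1)-f(R_2)-f(R_3)+f(R_4)\|&\le t_1\|R_1-R_2-R_3+R_4\|\notag\\
&\qquad+C\big(\|R_1-R_3\|+\|R_2-R_4\|\big)\|R_3-R_4\|.\label{eq:second}
\end{align}
From now on all paths are self-avoiding, and $|\pi|$ is the number of edges of $\pi$.

\begin{corollary}\label{cor:one}
Let $Y\subseteq A(\alpha)$, and suppose that outside $Y$ the boundary conditions $\alpha$ and $\beta$ delete the same vertices and give them the same labels. Then for $w\notin A(\alpha)$,
\[
\|R_w^\alpha-R_w^\beta\|\le C\sum_{\pi:\,w\to Y}t_1^{|\pi|}.
\]
\end{corollary}

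\begin{proof}
At a vertex with no neighbor in $Y$, the two recursions have the same first two terms and the same undeleted neighbors, and we apply \eqref{eq:first}. At a vertex with a neighbor in $Y$ we stop, bound the difference by $C$, and extend the path to that neighbor.
\end{proof}

\section{Learning High Temperature CMRFs}

\subsection{A small cover}

Fix $q\in(\kappa,1)$. Since $\Delta t^q<1$, we can fix $t<t_1<s$ with $\Delta s^q<1$. We use the norm that Lemma~\ref{lem:norm} provides for $t_1$, and constants may depend on these choices. The upper bounds of Theorem~\ref{thm:main} come from the following statement.

\begin{theorem}\label{thm:cover}
For $0<\tau<1$ there is a set $\cQ$ of distributions with $\ln|\cQ|\le Cm\tau^{-q}\ln(m/\tau)$ such that every $P\in\cC_m$ has some $Q\in\cQ$ with
\[
\KL(P\|Q)+\KL(Q\|P)\le Cm\tau^{4-q}.
\]
\end{theorem}

We will attach a short signature to each model and show that two models with the same signature have log densities that are close in our norm. Their difference is then compressed by random sampling.

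We first decide which censored vertices to record. Distance from $S$ is not the right criterion, because a distant vertex may reach $S$ along many paths. Let
\[
\Gamma(u,w)=\sum_{\pi:\,u\to w}s^{|\pi|},
\]
where the trivial path is included. This matrix is symmetric. Since $\Delta s\le\Delta s^q<1$, both $\sum_w\Gamma(u,w)$ and $\sum_w\Gamma(u,w)^q$ are at most a constant $C_1$. Define the \emph{exposure} of the vertices to be the vector
\[
\sigma=\sum_{j\ge0}(c_1\Gamma)^j\mathbf 1_S,\qquad c_1=(2C_1)^{-1/q}.
\]
Subadditivity of $y\mapsto y^q$ gives $\sum_w(c_1\Gamma v)(w)^q\le\frac12\sum_wv(w)^q$ for every $v\ge0$. Hence
\begin{equation}\label{eq:sigma}
\sum_w\sigma(w)^q\le2m,\qquad\Gamma\sigma\le C\sigma,\qquad\sigma\ge1\text{ on }S.
\end{equation}
Let $U=\{w:\sigma(w)>\tau\}\supseteq S$, let $B$ be the set of vertices outside $U$ with a neighbor in $U$, and let $\Ub=U\cup B$. These sets depend only on the graph, and $|\Ub|\le Cm\tau^{-q}$. We rename the censored vertices so that $\Ub=\{1,\dots,|\Ub|\}$, and we order the vertices by name.

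Let $k$ be a large constant, to be chosen in Lemma~\ref{lem:two}. For $w\in U$ let $U_w$ be the set of vertices of $U$ within distance $k$ of $w$ in $G$. Call $\alpha$ \emph{inner} if $A(\alpha)\subseteq U$. Call it \emph{local at $w$} if $w\notin A(\alpha)$, $A(\alpha)\subseteq S\cup U_w$, and all labels of deleted vertices outside $U_w$ are $0$.

\begin{definition}
The \emph{signature} of a model consists of:
\begin{enumerate}
\item the sets $U$ and $B$, the edges that meet $U$ with their weights, and the biases on $U$;
\item for each $w\in U$, the set $U_w$ and the integer $\lfloor\log_2\sigma(w)\rfloor$;
\item for each $w\in U\setminus S$ and each $\alpha$ local at $w$, the function $\lfloor R_w^\alpha/\tau^2\rfloor$.
\end{enumerate}
The graph in the first item is the \emph{core}.
\end{definition}

For each $w$ the third item lists a bounded number of functions, each depending only on the boundedly many coordinates in $S\cap U_w$.

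\subsection{The two path bound}

Let $G$ and $G'$ have the same signature, and mark the objects of $G'$ with a prime. An inner boundary condition makes sense in both models. For such an $\alpha$ and $w\in\Ub\setminus A(\alpha)$, put
\[
D(w,\alpha)=R_w^\alpha-R_w'^{\,\alpha}.
\]

We need one kernel that dominates the paths of both graphs. Let $\Gamma_*$ be the sum of the restrictions of $\Gamma$ and $\Gamma'$ to $\Ub\times\Ub$. On $\Ub$ the vectors $\sigma+\tau$ and $\sigma'+\tau$ agree within a factor $2$: on $U$ by the signature, and on $B$ because both lie in $[\tau,2\tau]$. By \eqref{eq:sigma} and the bound on row sums, $\Gamma_*(\sigma+\tau)\le C_2(\sigma+\tau)$ on $\Ub$. So the series
\[
K=\sum_{j\ge0}\big(\Gamma_*/2C_2\big)^j
\]
converges to a symmetric matrix with $K(\sigma+\tau)\le2(\sigma+\tau)$. Write $K(e,A)=\sum_{y\in A}K(e,y)$, and similarly for other matrices. Then, entrywise,
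\begin{equation}\label{eq:K}
K\ge I,\qquad\Gamma_*K=K\Gamma_*\le CK,\qquad K(e,S)\le4\tau\quad\text{for }e\in B.
\end{equation}

The two models may be entirely different beyond $B$. The next lemma says that this is felt at $w$ only through two paths from the same vertex of $B$, one going to $w$ and one going to $w$ or to a deleted vertex. The proof is in the spirit of the lace expansion~\cite{BrSp}. Such expansions usually need short loops to carry little weight. Here the signature accounts for all short loops, which lets the argument reach the uniqueness threshold.

\begin{lemma}\label{lem:two}
If $k$ is a large enough constant, then for every inner $\alpha$ and $w\in\Ub\setminus A(\alpha)$ we have $\|D(w,\alpha)\|\le C\,\Phi(w,A(\alpha))$, where
\[
\Phi(w,A)=\tau^2+\sum_{e\in B}K(w,e)\,K(e,A\cup\{w\}).
\]
\end{lemma}

\begin{proof}
Let $\Lambda$ be the maximum of $\|D(w,\alpha)\|/\Phi(w,A(\alpha))$ over the finitely many pairs in the statement. In this proof $C$ does not depend on $k$, while $C_k$ may. If $w\in B$ then $\Phi\ge1$, so the ratio is at most $C$.

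Now let $w\in U$ and $A=A(\alpha)$. Define $\beta$ by deleting $S\cup(A\cap U_w)$, keeping the labels of $\alpha$ on $A\cap U_w$, and setting all other labels to $0$. Then $\beta$ is local at $w$. By the signature, $D(w,\beta)$ is bounded by $\tau^2$ and depends on at most $d^{k+1}$ coordinates. Expanding it in monomials gives
\begin{equation}\label{eq:local}
\|D(w,\beta)\|\le C_k\tau^2 .
\end{equation}
The boundary conditions $\alpha$ and $\beta$ differ only on $Y=A\setminus U_w$. This set is at distance more than $k$ from $w$ in both graphs, since $U_w=U_w'$.

We run \eqref{eq:rec} from $w$ for both models and both boundary conditions at once. After following a path $\gamma$ in the core from $w$ to a vertex $z$, we have inner boundary conditions $\alpha_\gamma$ and $\beta_\gamma$. In these the vertices of $\gamma$ before $z$ are also deleted, and they still differ only on $Y$. Put
\[
E_\gamma=\|D(z,\alpha_\gamma)-D(z,\beta_\gamma)\|,\qquad
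\Phi_\gamma=\Phi(z,A(\alpha_\gamma)),\qquad
g_\gamma=\sum_{\pi:\,z\to Y\text{ in }G}t_1^{|\pi|}+\sum_{\pi:\,z\to Y\text{ in }G'}t_1^{|\pi|}.
\]
As $A(\beta_\gamma)\subseteq A(\alpha_\gamma)$, both $D(z,\alpha_\gamma)$ and $D(z,\beta_\gamma)$ have norm at most $\Lambda\Phi_\gamma$. There are three cases.

\emph{Case 1: $z\in B$.} We stop. Corollary~\ref{cor:one}, applied in each model, gives $E_\gamma\le Cg_\gamma\le Cg_\gamma\Phi_\gamma$.

\emph{Case 2: $z\in U$ has a neighbor in $Y$.} We stop. Here $g_\gamma\ge t_1$, so $E_\gamma\le2\Lambda\Phi_\gamma\le C\Lambda g_\gamma\Phi_\gamma$.

\emph{Case 3: $z\in U$ has no neighbor in $Y$.} The four recursions at $z$ have the same first two terms, the same undeleted neighbors and the same edge weights. For each extension $\gamma'$ of $\gamma$ to an undeleted neighbor $u$, apply \eqref{eq:second} to the messages $R_u^{\alpha_{\gamma'}},R_u'^{\,\alpha_{\gamma'}},R_u^{\beta_{\gamma'}},R_u'^{\,\beta_{\gamma'}}$, in this order. With Corollary~\ref{cor:one} this gives
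\[
E_\gamma\le\sum_{\gamma'}\big(t_1E_{\gamma'}+C\Lambda g_{\gamma'}\Phi_{\gamma'}\big).
\]

Combining the cases, and summing over all paths $\gamma$ reached, including the trivial one,
\[
\|D(w,\alpha)-D(w,\beta)\|\le C(1+\Lambda)\sum_\gamma t_1^{|\gamma|}g_\gamma\Phi_\gamma .
\]
In each term, $\gamma$ followed by $\pi$ is a walk from $w$ to $Y$ in $G$ or in $G'$, so $|\gamma|+|\pi|>k$. Replacing $t_1$ by $s$, the last sum is therefore at most $(t_1/s)^k$ times
\begin{equation}\label{eq:three}
\sum_\gamma s^{|\gamma|}\,\Gamma_*(z,Y)\Big(\tau^2+\sum_{e\in B}K(z,e)K(e,A)+\sum_{y\in\gamma}\sum_{e\in B}K(z,e)K(e,y)\Big),
\end{equation}
where $z$ is the endpoint of $\gamma$. We bound the three parts using \eqref{eq:K} and the bounded row sums of $\Gamma_*$. The first is at most $C\tau^2$. The second is at most
\[
C\sum_{e\in B}(\Gamma_*K)(w,e)\,K(e,A)\le C\sum_{e\in B}K(w,e)K(e,A).
\]
For the third, split $\gamma$ at $y$ and use $\Gamma_*(y,z)\le C$ and $Y\subseteq A$:
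\begin{align*}
\sum_{e\in B}\sum_{y,z}\Gamma_*(w,y)\Gamma_*(y,z)\Gamma_*(z,Y)K(z,e)K(e,y)
&\le C\sum_{e\in B}(\Gamma_*K)(w,e)\,(K\Gamma_*)(e,Y)\\
&\le C\sum_{e\in B}K(w,e)K(e,A).
\end{align*}
Thus \eqref{eq:three} is at most $C\Phi(w,A)$. Together with \eqref{eq:local},
\[
\|D(w,\alpha)\|\le\big(C_k+C(t_1/s)^k(1+\Lambda)\big)\,\Phi(w,A).
\]
Choose $k$ with $C(t_1/s)^k\le1/2$. Taking the maximum over $(w,\alpha)$ gives $\Lambda\le\max\{C,2C_k+1\}$.
\end{proof}

\begin{corollary}\label{cor:density}
If $G$ and $G'$ have the same signature, their visible distributions satisfy $P\propto P'e^F$ with $\|F\|\le Cm\tau^{2-q}$.
\end{corollary}

\begin{proof}
The terms involving only $S$ are the same in both models. So $P/P'\propto Z/Z'$, where $Z(x)$ is the partition function of the censored vertices when every edge $uw$ with $u\in S$ and $w\notin S$ has label $x_u$. Start with all these labels equal to $-1$ and change them to $x_u$ one at a time. Changing a label from $-1$ to $1$ multiplies the partition function by $\exp(2f_{uw}(R_w))$, where $R_w$ is the message with that label set to $0$; see \eqref{eq:switch}. Hence
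\begin{equation}\label{eq:logZ}
\ln Z(x)=\text{const}+\sum_{uw}(1+x_u)\,f_{uw}\big(R_w^{\alpha(uw)}\big),
\end{equation}
where each $\alpha(uw)$ deletes exactly $S$. The same formula holds for $Z'$ with the same $\alpha(uw)$. Let $F$ be the difference of the two sums. Since $u\sim w$, we have $K(w,e)\le s^{-1}(\Gamma_*K)(u,e)\le CK(u,e)$. By \eqref{eq:first}, Lemma~\ref{lem:two} and \eqref{eq:K},
\[
\|F\|\le C\sum_{uw}\Phi(w,S)\le Cm\tau^2+C\sum_{e\in B}K(e,S)^2\le C|\Ub|\tau^2\le Cm\tau^{2-q}.\qedhere
\]
\end{proof}

\subsection{From signatures to estimators}

We finish the cover with Maurey's sampling argument~\cite{Pisier,Barron}.

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Given a model with visible distribution $P$, round the weights of its core and the biases on $U$ toward zero, to multiples of $\tau^4$. This does not change $U$. It changes the weight of each configuration by a factor between $e^{-a}$ and $e^a$, where $a=Cm\tau^{4-q}$. The signature of a rounded model takes $O(\ln(m/\tau))$ bits per vertex of $U$, so there are at most $\exp(Cm\tau^{-q}\ln(m/\tau))$ such signatures. Fix one representative model for each. By Corollary~\ref{cor:density}, some representative has a visible distribution $P'$ with
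\[
P\propto P'e^{F+F_0},\qquad\|F\|<H:=Cm\tau^{2-q},\qquad|F_0|\le a .
\]

Write $F=\sum_ic_ig_i$ with $\sum_i|c_i|\lambda^{j_i}\le H$. Let $g$ be the random function that equals $\mathrm{sign}(c_i)g_i$ with probability $|c_i|/H$ and is $0$ otherwise. Let $n=\lceil m\tau^{-q}\rceil$, and let $\widehat F$ be $H/n$ times the sum of $n$ independent copies of $g$. Then $\E\widehat F=F$. Because $j\le\lambda^j/\ln\lambda$, the expected total length of the sampled atoms is at most $n/\ln\lambda$.

Let $Q\propto P'e^{\widehat F}$ and $\psi(y)=\ln\E_Pe^{y(\widehat F-F-F_0)}$. By convexity of $\psi$,
\[
\KL(P\|Q)+\KL(Q\|P)=\psi'(1)-\psi'(0)\le\psi(2)-2\psi'(0).
\]
Now average over $\widehat F$. Jensen's inequality and Hoeffding's lemma, applied for each fixed $x$, give $\E\psi(2)\le2H^2/n+2a$. Also $\E\psi'(0)\ge-a$. So the expected value of the left side is at most $2H^2/n+4a\le Cm\tau^{4-q}$.

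By Markov's inequality there is an outcome in which both the divergence and the total length are at most three times these bounds. Such an $\widehat F$ is specified by a string of length $O(n)$ over an alphabet of size $O(m^J)$. Let $\cQ$ consist of all distributions proportional to $P'e^{\widehat F}$, with $P'$ a representative and $\widehat F$ of this form.
\end{proof}

For the earthmover bound we need a standard concentration estimate, which is proved in Appendix~\ref{app:standard}. Lipschitz constants refer to the Hamming distance.

\begin{lemma}\label{lem:conc}
Let $P\in\cC_m$. For every $1$-Lipschitz $\phi$ and real $y$ we have $\E_Pe^{y(\phi-\E_P\phi)}\le e^{Cmy^2}$. Consequently $W(P,Q)\le C\sqrt{m\,\KL(Q\|P)}$ for every $Q$.
\end{lemma}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
Choose $q<\kappa+\delta$ and $\tau=N^{-1/4}$, and let $\cQ$ and $Q$ be as in Theorem~\ref{thm:cover}. Then $\KL(P\|Q)$, $\KL(Q\|P)$ and $\ln|\cQ|/N$ are all at most
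\[
CmN^{-1+q/4}\ln(mN)\le Cm\,r_NN^\delta\ln m .
\]

For $\KL$ we use the estimator of Yang and Barron~\cite{YB}. Put the uniform prior on $\cQ$, let $\widehat P_i$ be the posterior predictive distribution after $i$ samples, and let $\widehat P$ be the average of $\widehat P_0,\dots,\widehat P_N$. By convexity and the chain rule,
\[
\E\,\KL(P\|\widehat P)\le\frac1{N+1}\KL\Big(P^{\otimes(N+1)}\,\Big\|\,\frac1{|\cQ|}\sum_{Q'\in\cQ}Q'^{\otimes(N+1)}\Big)\le\KL(P\|Q)+\frac{\ln|\cQ|}{N+1}.
\]
The bound for $\TV$ follows from Pinsker's inequality.

For $W$ we use a minimum distance estimator~\cite{Yatracos}. For each pair $Q_1,Q_2\in\cQ$ fix a $1$-Lipschitz $\phi$ with $\E_{Q_1}\phi-\E_{Q_2}\phi=W(Q_1,Q_2)$. Write $\widehat\E$ for the empirical mean, and let $\widehat P\in\cQ$ minimize $\max_\phi|\E_{\widehat P}\phi-\widehat\E\phi|$. Then
\[
W(P,\widehat P)\le3W(P,Q)+2\max_\phi|\E_P\phi-\widehat\E\phi| .
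\]
By Lemma~\ref{lem:conc} the right side has expectation at most $C\sqrt{m\,\KL(Q\|P)}+C\sqrt{m\ln|\cQ|/N}$.
\end{proof}

\begin{remark}
These estimators use exhaustive search, and we make no claim about training time. For $\TV$ and $W$ the output can still be made an efficient sampler. Replace $\widehat P$ by a nearly closest member of $\cC_m$, which costs a constant factor. By \eqref{eq:rec} and \eqref{eq:logZ}, removing the vertices at distance more than $C\ln(mN)$ from $S$ changes its log density by at most $1/N$. What remains is a high temperature CMRF of size polynomial in $m$ and $N$, which can be sampled as in~\cite{Weitz}.
\end{remark}

\subsection{Tree gadgets and the lower bound}

The lower bound uses censored trees to give each visible vertex many weak interactions, each of which can be switched on or off separately.

\begin{definition}
Let $\ell\ge1$, $L=\Delta^\ell$ and $\xi\in\{0,1\}^{L\times L}$. The \emph{gadget} $G_\xi$ has visible vertices $u_1,\dots,u_L$ and $v_1,\dots,v_L$. Each is the root of its own complete $\Delta$-ary tree of depth $\ell$, and the leaves of all these trees are numbered $1,\dots,L$ in the same way. If $\xi_{ij}=1$, an edge called a \emph{link} joins leaf $j$ of the tree of $u_i$ to leaf $i$ of the tree of $v_j$. All weights are $b$ and all biases are $0$. The visible distribution is denoted $P_\xi$.
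\end{definition}

The gadget has maximum degree at most $d$. We use the Griffiths inequalities~\cite{FV}: with nonnegative weights and biases, expectations of products of spins are nonnegative and increase with each parameter. We also use Fisher's bound~\cite{Fisher}: with nonnegative weights and no biases,
\[
\E X_uX_v\le\sum_{\pi:\,u\to v}\ \prod_{e\in\pi}\tanh M_e .
\]
Finally we need a form of Lebowitz's inequality~\cite{Lebowitz}, proved in Appendix~\ref{app:leb}.

\begin{lemma}\label{lem:leb}
In a model with nonnegative weights and no biases, let $a,a'\notin S$. Put $\phi(x)=\E[X_aX_{a'}\mid X_S=x]$ and $\mu_a=\E[X_a\mid X_S=\mathbf1]$. Then $0\le\phi(\mathbf1)-\phi(x)\le2\mu_a\mu_{a'}$ for all $x$.
\end{lemma}

\begin{lemma}\label{lem:gadget}
The gadgets have the following properties.
\begin{enumerate}
\item $\xi_{ij}\,t^{2\ell+1}\le\E_\xi X_{u_i}X_{v_j}\le(\xi_{ij}+\frac1{15})\,t^{2\ell+1}$.
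\item If $\xi'$ is $\xi$ with one link added, then $|P_{\xi'}(x)/P_\xi(x)-1|\le4t^{2\ell}$ for all $x$.
\item If $\xi$ and $\xi'$ differ in at least $L^2/8$ entries, then
\[
\TV(P_\xi,P_{\xi'})\ge cLt^{2\ell}/\ell,\qquad W(P_\xi,P_{\xi'})\ge cL^{3/2}t^{2\ell}/\sqrt\ell .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Give a path $\pi$ weight $t^{|\pi|}$. As $t<1/\Delta\le1/2$, the paths inside a tree from one leaf to all the other leaves have total weight
\[
\rho\le\sum_{j\ge1}(\Delta-1)\Delta^{j-1}t^{2j}\le1/\Delta\le1/2 .
\]

(1) The lower bound follows from Griffiths' inequality by keeping only the direct path. A path from $u_i$ to $v_j$ descends to a leaf, uses links with indices $(i_0,j_0),(i_1,j_0),(i_1,j_1),\dots,(i_p,j_p)$, where $i_0=i$ and $j_p=j$, and then ascends. Between two links it goes from leaf to leaf in one tree. Summing separately over $i_1,\dots,i_p$ and over $j_{p-1},\dots,j_0$, the paths with a given $p\ge1$ have total weight at most $t^{2\ell+1}(t\rho)^{2p}\le t^{2\ell+1}16^{-p}$. Fisher's bound gives the claim.

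(2) Let $a$ be a leaf of $G_\xi$. Identify all the visible vertices and apply Fisher's bound. A path from $a$ either ascends directly or first uses some links, so
\[
\mu_a\le t^\ell\Big(1+\frac{(1+\rho)t}{1-\rho t}\Big)\le2t^\ell .
\]
Adding the link $aa'$ multiplies the visible density by $(1+t\phi(x))/(1+t\,\E_\xi\phi)$. Here $\E_\xi\phi\ge0$, and by Lemma~\ref{lem:leb} the values of $\phi$ lie in an interval of length $8t^{2\ell}$. The claim follows since $t\le1/2$.

(3) With no links the visible distribution is uniform. Since $L^2t^{2\ell}\le1$, part (2) shows that every $P_\xi$ is at most $e^4$ times the uniform distribution. Let $a_{ij}=\xi_{ij}-\xi'_{ij}$ and $T(x)=\sum_{i,j}a_{ij}x_{u_i}x_{v_j}$. By (1),
\[
\E_\xi T-\E_{\xi'}T\ge L^2t^{2\ell+1}/10 .
\]
Let $\Omega$ be the set of $x$ such that $|T(x)|\le yL$ and all the sums $\sum_ja_{ij}x_{v_j}$ and $\sum_ia_{ij}x_{u_i}$ are at most $\sqrt{yL}$ in absolute value. By the Hanson--Wright and Hoeffding inequalities~\cite{Vershynin}, its complement has uniform measure at most $CLe^{-cy}$. Take $y=C\ell$ with $C$ so large that the complement has probability at most $t^{2\ell+1}/80$ under both $P_\xi$ and $P_{\xi'}$. As $|T|\le L^2$, every coupling $(X,X')$ of the two satisfies
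\[
\E\big[\,|T(X)-T(X')|\,;\ X,X'\in\Omega\,\big]\ge L^2t^{2\ell+1}/20 .
\]
For $x,x'\in\Omega$ the difference $|T(x)-T(x')|$ is at most $2yL$. By bilinearity it is also at most $2\sqrt{yL}$ times the Hamming distance between $x$ and $x'$. The two bounds follow.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
We use Assouad's method~\cite{Assouad}. Let $\ell$ be the least integer with $32Nt^{4\ell}\le1$. Then $t^{4\ell}\ge c/N$, $\ell\le C\ln N$, and $L=t^{-\kappa\ell}$ is within a constant factor of $N^{\kappa/4}$. In particular $Lt^{4\ell}\ge c\,r_N$, and $2L\le m$ by the assumption on $N$. Take $n=\lfloor m/2L\rfloor\ge m/4L$ disjoint gadgets, leave the remaining visible vertices isolated, and include each possible link independently with probability $1/2$. Let $\xi$ now denote all these choices.

By Lemma~\ref{lem:gadget}(2), the laws of the $N$ samples with and without a given link have KL divergence at most $16Nt^{4\ell}\le1/2$, and hence total variation distance at most $1/2$. So any estimate $\widehat\xi$ is wrong in each entry with probability at least $1/4$. Call a gadget \emph{missed} if at least $L^2/8$ of its entries are wrong. Each gadget is missed with probability at least $1/8$. Therefore, with probability at least $1/16$, at least $n/16$ gadgets are missed.

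Let $\mathrm{dist}$ be $W$ or $\TV$. Given an estimator $\widehat P$, choose $\widehat\xi$ to minimize $\mathrm{dist}(P_{\widehat\xi},\widehat P)$, so that $\mathrm{dist}(P_\xi,\widehat P)\ge\frac12\mathrm{dist}(P_\xi,P_{\widehat\xi})$. Earthmover distances add over gadgets, so Lemma~\ref{lem:gadget}(3) gives
\[
\Err_W\ge c\,nL^{3/2}t^{2\ell}/\sqrt\ell\ge c\,m\sqrt{r_N/\ln N}.
\]

For $\TV$, put $\eta=cLt^{2\ell}/\ell$. In each missed gadget choose an event whose probabilities $p$ and $p'$ under $P_\xi$ and $P_{\widehat\xi}$ satisfy $p'-p\ge\eta$. Given its indicator $I$, toss a coin that shows heads with probability $\frac12+\frac\eta2\cdot\frac{I-p}{p'-p}$. These coins are independent, with mean $\frac12$ under $P_\xi$ and $\frac{1+\eta}2$ under $P_{\widehat\xi}$. The total variation distance between two such sequences of $n'$ coins is at least $c\min\{1,\eta\sqrt{n'}\}$. Taking $n'\ge n/16$ gives the bound on $\Err_{\TV}$.

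For $\KL$, the Bayes optimal estimator is the posterior predictive distribution. It is a product over gadgets, so its risk is the sum of the risks on the gadgets. On one gadget, the argument above shows that every estimator has expected total variation error at least $\eta/16$. Pinsker's inequality then gives $\Err_{\KL}\ge c\,n\eta^2\ge c\,m\,r_N/\ln^2N$.
\end{proof}

\begin{remark}
The restriction $N\le cm^{4/\kappa}$ marks the point where one gadget uses all the visible vertices. Some restriction is necessary, since for fixed $m$ the risk in $\KL$ is $O(2^m/N)$. We do not determine the rate beyond this point.
\end{remark}

\section{Exponential Sample Complexity at Low Temperatures}

When $\kappa>1$, a large censored graph can store one bit in its phase and share that bit with any number of other vertices. We use the following result, which refines a construction of Sly~\cite{Sly}. It is the zero field Ising case of~\cite[Proposition 4.2]{SlySun}, keeping only the terminals on one side of the bipartite graph.

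\begin{lemma}[Sly and Sun]\label{lem:ss}
Suppose $\Delta t>1$. There is $\mu>0$ such that for every $n$ and $\eta>0$ there is an Ising model of maximum degree at most $d$, with weights $-b$ and no biases, that has $n$ \emph{terminals} of degree at most $d-1$ and a \emph{phase} $Y=Y(X)\in\{-1,1\}$ with the following property. For all $y$ and $z$, the probability that $Y=y$ and the terminals have values $z_1,\dots,z_n$ is within a factor $1\pm\eta$ of $\frac12\prod_{i}\frac{1+\mu yz_i}2$.
\end{lemma}

For a nonempty set $Z\subseteq\{-1,1\}^m$, let $P_Z$ be the distribution obtained by choosing $z\in Z$ uniformly and then choosing independent signs $x_i$ with means $\mu z_i$.

\begin{lemma}\label{lem:universal}
If $\kappa>1$, then every $P_Z$ is in the closure of $\cC_m$.
\end{lemma}

\begin{proof}
Take finitely many copies of the model in Lemma~\ref{lem:ss}, with phases $y_i$, and use each terminal for at most one of the purposes below. As $\eta\to0$, an edge of weight $M$ between terminals of copies $i$ and $j$ reweights the phases by $1+\mu^2\tanh(M)y_iy_j$. A bias $\theta$ on a terminal of copy $i$ reweights them by $1+\mu\tanh(\theta)y_i$. With enough terminals we can thus give the phases any prescribed Ising distribution in the limit, with no bound on its degrees or weights. Making one unused terminal of copy $i$ visible reveals a conditionally independent sign with mean $\mu y_i$.

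It remains to obtain the uniform distribution on $Z$ as a limit of marginals of Ising models. Use variables $y\in\{-1,1\}^m$ and $\omega\in\{0,1\}^Z$, with probability proportional to
\[
\exp\Big(-K\Big(\sum_{z\in Z}\omega_z-1\Big)^2-K\sum_{z\in Z}\omega_z\,(m-y\cdot z)\Big).
\]
The exponent is quadratic and nonpositive. It vanishes exactly when a single $\omega_z$ equals $1$ and $y=z$. Now let $K\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
For fixed $m$, $N$ and estimator, the risk in $\TV$ or $W$ is continuous in $P$. By Lemma~\ref{lem:universal} it is therefore enough to treat the distributions $P_Z$.

Let $c=\mu^2/200$ and $n=\lceil2e^{cm}\rceil$. For large $m$ the Gilbert--Varshamov bound gives $2n$ words in $\{-1,1\}^m$ at pairwise Hamming distance at least $m/4$. For a word $z$, let $\Omega_z$ be the set of $x$ with $x\cdot z\ge7\mu m/8$ and $x\cdot z'\le5\mu m/8$ for every other word $z'$. By Hoeffding's inequality,
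\[
P_{\{z\}}(\Omega_z)\ge1-2ne^{-\mu^2m/128}=1-o(1).
\]
Distinct sets $\Omega_z$ are at Hamming distance at least $\mu m/8$.

Group the words into $n$ pairs, and form $Z$ by choosing one word from each pair at random. If $Z$ and $Z'$ disagree on a fraction $h$ of the pairs, then
\[
\TV(P_Z,P_{Z'})\ge h-o(1),\qquad W(P_Z,P_{Z'})\ge(h-o(1))\mu m/8 .
\]
Even if each sample comes with the word that generated it, $N\le n/2$ samples reveal nothing about at least half of the pairs. So every estimate $\widehat Z$ has $\E h\ge1/4$. Choosing $P_{\widehat Z}$ closest to $\widehat P$ as before, we get $\Err_{\TV}\ge1/8-o(1)$ and $\Err_W\ge(1-o(1))\mu m/64$.
\end{proof}

\begin{remark}
The empirical distribution learns any distribution on $\{-1,1\}^m$ to constant error from $O(2^m)$ samples, so for $\kappa>1$ the sample complexity is $2^{\Theta(m)}$. At $\kappa=1$ it is at least $m^{4/3-o(1)}$, because $\cC_m$ grows with $b$. We leave open whether it is polynomial there.
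\end{remark}

\begin{thebibliography}{99}

\bibitem{Assouad} P.~Assouad. Deux remarques sur l'estimation. \emph{C. R. Acad. Sci. Paris}, 296:1021--1024, 1983.

\bibitem{Barron} A.~R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory}, 39:930--945, 1993.

\bibitem{BG} S.~G. Bobkov and F.~G\"otze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. \emph{J. Funct. Anal.}, 163:1--28, 1999.

\bibitem{BB} G.~Bresler and R.-D. Buhai. Learning restricted Boltzmann machines with sparse latent variables. In \emph{NeurIPS}, 2020.

\bibitem{BKM} G.~Bresler, F.~Koehler, and A.~Moitra. Learning restricted Boltzmann machines via influence maximization. In \emph{STOC}, 2019.

\bibitem{BMS} G.~Bresler, E.~Mossel, and A.~Sly. Reconstruction of Markov random fields from samples: some easy observations and algorithms. In \emph{APPROX--RANDOM}, 2008.

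\bibitem{BCD} J.~Brustle, Y.~Cai, and C.~Daskalakis. Multi-item mechanisms without item-independence: learnability via robustness. In \emph{EC}, 2020.

\bibitem{BrSp} D.~Brydges and T.~Spencer. Self-avoiding walk in 5 or more dimensions. \emph{Comm. Math. Phys.}, 97:125--148, 1985.

\bibitem{CDDK} D.~Choo, Y.~Dagan, C.~Daskalakis, and A.~V. Kandiros. Learning and testing latent-tree Ising models efficiently. arXiv:2211.13291, 2022.

\bibitem{DKY} C.~Daskalakis, V.~Kandiros, and R.~Yao. Estimating Ising models in total variation distance. arXiv:2511.21008, 2025.

\bibitem{DMR} L.~Devroye, A.~Mehrabian, and T.~Reddad. The minimax learning rates of normal and Ising undirected graphical models. \emph{Electron. J. Stat.}, 14, 2020.

\bibitem{Fisher} M.~E. Fisher. Critical temperatures of anisotropic Ising lattices II: general upper bounds. \emph{Phys. Rev.}, 162:480--485, 1967.

\bibitem{FV} S.~Friedli and Y.~Velenik. \emph{Statistical Mechanics of Lattice Systems}. Cambridge University Press, 2017.

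\bibitem{GKK} S.~Goel, A.~Klivans, and F.~Koehler. From Boltzmann machines to neural networks and back again. In \emph{NeurIPS}, 2020.

\bibitem{GMP} L.~A. Goldberg, R.~Martin, and M.~Paterson. Strong spatial mixing with fewer colors for lattice graphs. \emph{SIAM J. Comput.}, 35:486--517, 2005.

\bibitem{Lebowitz} J.~L. Lebowitz. GHS and other inequalities. \emph{Comm. Math. Phys.}, 35:87--92, 1974.

\bibitem{MMS} A.~Moitra, E.~Mossel, and C.~Sandon. Learning to sample from censored Markov random fields. In \emph{COLT}, 2021.

\bibitem{Pisier} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--81.

\bibitem{RV} A.~Risteski and T.-D. Vuong. A computational phase transition for learning-to-sample from Ising models. arXiv:2605.24752, 2026.

\bibitem{Sly} A.~Sly. Computational transition at the uniqueness threshold. In \emph{FOCS}, 2010.

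\bibitem{SlySun} A.~Sly and N.~Sun. The computational hardness of counting in two-spin models on $d$-regular graphs. In \emph{FOCS}, 2012. Full version: arXiv:1203.2602.

\bibitem{Vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{Weitz} D.~Weitz. Counting independent sets up to the tree threshold. In \emph{STOC}, 2006.

\bibitem{YB} Y.~Yang and A.~Barron. Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.}, 27:1564--1599, 1999.

\bibitem{Yatracos} Y.~G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.}, 13:768--774, 1985.

\end{thebibliography}

\appendix

\section{The Recursion and Concentration}\label{app:standard}

\begin{proof}[Proof of Lemma~\ref{lem:weitz}]
Suppose that an edge of weight $M$ joins a deleted vertex to an undeleted vertex $u$, and let $R$ be the message at $u$ when this edge has label $0$. Taking expectations in that model, the ratio of the partition functions with labels $1$ and $-1$ is
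\begin{equation}\label{eq:switch}
\frac{\E e^{MX_u}}{\E e^{-MX_u}}=\frac{\cosh(R+M)}{\cosh(R-M)} .
\end{equation}
Now $R_w^\alpha$ is the sum of the first two terms of \eqref{eq:rec} and $\frac12\ln(Z_+/Z_-)$, where $Z_\pm$ is the partition function with $w$ deleted and all its edges labeled $\pm1$. Change these labels from $-1$ to $1$ in increasing order, and apply \eqref{eq:switch} at each undeleted neighbor.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
We use a recursive coupling, as in~\cite{GMP}. Allow arbitrary biases, and let $a=t/(1-\Delta t)$. We claim that changing the bias of a vertex $w$ of degree at most $\Delta$ by at most $2b$ moves the model by at most $a$ in earthmover distance.

We induct on the number of vertices. The marginal of $X_w$ changes by at most $t$ in total variation. Couple the two values of $X_w$ optimally. If they agree, the remaining spins have the same law. If they disagree, we have two models on $G-w$ whose biases differ by at most $2b$ at no more than $\Delta$ vertices, each of degree at most $\Delta$ in $G-w$. By the triangle inequality the total distance is at most $t(1+\Delta a)=a$, which proves the claim.

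It follows that for any vertex $v$, and any conditioning on other vertices, the laws given $X_v=1$ and $X_v=-1$ are within earthmover distance $1+da$. So the martingale obtained from $\phi$ by revealing the $m$ visible spins in turn has increments bounded by $1+da$. The first statement is then Azuma's bound. For the second we argue as in~\cite{BG}. The variational formula for relative entropy gives $y(\E_Q\phi-\E_P\phi)\le\KL(Q\|P)+Cmy^2$, and we optimize over $y$ and $\phi$.
\end{proof}

\section{A Correlation Inequality}\label{app:leb}

\begin{proof}[Proof of Lemma~\ref{lem:leb}]
We follow Lebowitz's duplication argument. Let $X$ and $X'$ be independent samples of the censored spins, given that the visible spins are $\mathbf1$ and $x$ respectively. Their induced biases $h$ and $h'$ satisfy $h\ge|h'|$. Put $p=(X+X')/2$ and $r=(X-X')/2$, and let $T$ be the set of vertices where $X$ and $X'$ agree.

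Given $T$, the vectors $p$ on $T$ and $r$ on $T^c$ are independent Ising models with weights $2M$ and nonnegative biases $h+h'$ and $h-h'$. The probability of $T$ is proportional to the product $Z_+(T)Z_-(T^c)$ of their partition functions. For $w\notin T$,
\[
\frac{Z_+(T\cup\{w\})}{Z_+(T)}=2\,\E\Big[\cosh\Big(h_w+h'_w+2\sum_{u\in T}M_{uw}p_u\Big)\Bigm|T\Big].
\]
Expanding $\cosh$ as a power series and using the Griffiths inequalities, we see that this ratio increases with $T$. So $Z_+$ is log-supermodular, and so is $Z_-$ by the same argument. Taking complements preserves log-supermodularity, so the FKG inequality~\cite{FV} applies to $T$.

By Griffiths again, $\E[p_a\mid T]$ is nonnegative and increasing in $T$, while $\E[r_{a'}\mid T]$ is nonnegative and decreasing. Hence $0\le\E[p_ar_{a'}]\le\E p_a\,\E r_{a'}$, and the same holds with $a$ and $a'$ exchanged. Since $\phi(\mathbf1)-\phi(x)=2\,\E[p_ar_{a'}+r_ap_{a'}]$, we conclude that
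\[
0\le\phi(\mathbf1)-\phi(x)\le2(\E p_a+\E r_a)(\E p_{a'}+\E r_{a'})=2\mu_a\mu_{a'} .\qedhere
\]
\end{proof}

\end{document}
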